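# Residual Task Dominance in Gradient Alignment for Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligned-MTL trains a multi-task model by replacing the task gradients with an orthogonal system of equal norms. No aligned gradient is longer than another, yet each depends on all the tasks. We ask how far one task can move the aligned gradients of the others. Suppose that $k$ arbitrary tasks join a system with condition number $\kappa$. We prove that the total squared displacement of the old aligned unit gradients is at most $k\,(2+\frac{4}{\pi^2}\log\kappa)$. This bound is optimal up to an additive $3k/4$ for every $k$ and $\kappa$. The update itself is less protected: its worst-case deflection is $\pi-(2\pi^2+o(1))/\log\kappa$, and a single task suffices to cause it. Finally, logarithmic displacement is unavoidable for every alignment rule that preserves descent for all pre-defined task weights and only normalizes gradients that are already orthogonal.

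## 1. Introduction

When several losses are averaged, a task with a large gradient can dictate the update. Senushkin et al. [1] measure this problem by the condition number of the gradient matrix. Their method, Aligned-MTL, replaces the matrix with a multiple of its polar factor and combines the columns with pre-defined weights. The columns have equal length, and in this sense dominance disappears.

However, a task can also act through the directions of the other columns. Changing the units of one loss changes every aligned gradient, even when that loss has zero weight. The condition number of the aligned system always equals one, so it cannot detect this effect. This leads to our question: *how much dominance survives alignment?*

We first show that one task can shift the whole aligned system by one position, so that the weight of task $j$ pushes task $j+1$ uphill. This is forced by two design goals of [1], unit condition number and descent for pre-defined weights. We then determine the size of the effect for Aligned-MTL, with sharp leading constants, both for the individual gradients and for the update. The bound for individual gradients rests on a trace inequality: if $A\succ0$ and $B-A\succeq0$ has rank $k$, then
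$$
\operatorname{tr}\big(I-B^{-1/2}A^{1/2}\big)\le k\Big(1+\frac{\log\kappa(A)}{\pi^2}\Big). \tag{1}
$$
Neither of the constants $1$ and $1/\pi^2$ can be reduced.

## 2. Related Work

Multi-task optimizers combine gradients through minimum-norm problems [2], projections [3], equalized cosines [4] or bargaining [5]. The closest analysis of Aligned-MTL is by Quinton and Rey [6], who show that its update can conflict with a task gradient and is not linear under rescaling of the losses. These results are qualitative. In distributed learning, one participant is known to be able to control any linear aggregation rule [7]. We are not aware of an earlier quantitative analysis of this kind for alignment.

The polar factor is also known as Löwdin orthogonalization [8]. Its additive perturbation bounds [9, 10] grow with the norm of the perturbation, so they say little about a dominating task. Beckermann and Townsend [11] prove singular value decay for solutions of low-rank Sylvester equations. Shmueli et al. [12] apply this to updates of matrix square roots and polar decompositions. These decay estimates already yield the *order* $k(1+\log\kappa)$ in (1), with larger constants. Our contribution to (1) is its sharp form, obtained from an exact identity, and the matching examples. A logarithmic response to a localized perturbation is also familiar from Anderson's orthogonality catastrophe [13].

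Our angle bounds concern numerical ranges of contractions. The bound in terms of the number of tasks is a variant of the Haagerup–de la Harpe inequality [14], within the theory developed in [15, 16]. For the bound in terms of $\kappa$, we combine that approach with Clark's partial fractions [17] and a product estimate in the style of Newman [18].

## 3. Gradient Alignment

### 3.1. Notation

The columns of $G=[g_1,\dots,g_T]\in\mathbb R^{m\times T}$ are the gradients of the *old* tasks. The columns of $H\in\mathbb R^{m\times k}$ are those of the *new* tasks. As in [1], all gradients are assumed linearly independent. We write $\kappa(G)=\sigma_{\max}(G)/\sigma_{\min}(G)$, and logarithms are natural.

Let $\operatorname{pol}(X)=X(X^\top X)^{-1/2}$. Given a gradient matrix $X$ and weights $w$, Aligned-MTL steps along $-\sigma_{\min}(X)\operatorname{pol}(X)w$. The scalar factor only sets the step length, so we omit it and put
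$$
\hat G=\operatorname{pol}(G),\qquad [\tilde G,\tilde H]=\operatorname{pol}([G,H]).
$$
The columns $\hat g_j$ and $\tilde g_j$ are the aligned gradients of old task $j$ before and after the new tasks join.

### 3.2. Residual Dominance

**Definition 1.** The *displacement* of the old tasks and the *deflection* of their update, for weights $w\ne0$, are
$$
D(G,H)=\sum_{j=1}^T\|\tilde g_j-\hat g_j\|^2,\qquad \vartheta(G,H,w)=\angle(\hat Gw,\tilde Gw).
$$

**Remark.** If the new losses are multiplied by $\lambda\to0$, then $\tilde G\to\hat G$ (Lemma 1). Both quantities therefore measure what loss scaling alone can do, with all gradient directions and task weights held fixed.

## 4. Dominance Survives Every Alignment

The control over task weights sought in [1] rests on the inequality $\langle Xw,\operatorname{pol}(X)w\rangle\ge0$. We consider all frames with this property.

**Definition 2.** A matrix $U$ of the same size as $X$ is an *admissible frame* for $X$ if its columns are orthonormal, lie in the range of $X$, and satisfy $\langle Xw,Uw\rangle\ge0$ for all $w\ge0$.

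**Theorem 1 (Cascade).** *Let $0<q\le1/10$. In $\mathbb R^{T+1}$, take orthogonal old gradients and one new gradient,*
$$
g_j=q^{6j}e_j\quad(1\le j\le T),\qquad g_0=-\sum_{l=1}^{T+1}q^le_l .
$$
*Every admissible frame $[u_0,\dots,u_T]$ for $[g_0,\dots,g_T]$ satisfies*
$$
\|u_j+e_{j+1}\|\le5q,\qquad 0\le\langle u_j,e_j\rangle\le2q\qquad(1\le j\le T).
$$
*If also $q\le1/(4\sqrt T)$, the step with equal weights on all tasks increases the losses of tasks $2,\dots,T$ to first order.*

Consider any rule that returns admissible frames and only normalizes gradients that are already orthogonal. Take $q=1/10$ and $T=1+\lfloor\log\kappa/(6\log10)\rfloor$. Then $\kappa(G)\le\kappa$, and one new task causes displacement at least $1.6\,T\ge\frac19\log\kappa$.

## 5. Sharp Bounds for Aligned-MTL

### 5.1. Displacement

**Theorem 2 (Displacement).** *For all $G$ and all $H$ with $k$ columns,*
$$
D(G,H)\le k\Big(2+\frac4{\pi^2}\log\kappa(G)\Big).
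$$
*Conversely, for every $k\ge1$ and $\kappa\ge1$, there is a system with pairwise orthogonal old gradients, $\kappa(G)\le\kappa$, and*
$$
D(G,H)\ge k\Big(\frac54+\frac4{\pi^2}\log\kappa\Big).
$$

The upper bound does not involve the number of old tasks, the dimension, or the size of the new gradients. It also gives the condition number an operational meaning: $k$ new tasks can turn at most $k(1+\frac2{\pi^2}\log\kappa(G))$ old aligned gradients by a right angle or more. For $k=1$ and large $\kappa$, the worst-case displacement of Aligned-MTL is within a factor of four of the best possible among the rules of Sec. 4.

**Corollary 1.** *If $G$ and $G'$ have full column rank and $\operatorname{rank}(G'-G)\le k$, then*
$$
\|\operatorname{pol}(G')-\operatorname{pol}(G)\|_F^2\le k\Big(12+\frac{16}{\pi^2}\log\kappa(G)\Big).
$$

In particular, this covers arbitrary replacement of $k$ task gradients.

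### 5.2. Deflection

Although the total displacement is small, it can concentrate on the weight vector in use.

**Theorem 3 (Deflection).**

*(a) With $T$ old tasks and any number of new tasks, $\vartheta\le\pi-\frac{\pi}{T+1}$. This value is approached with one new task and positive weights.*

*(b) As $\kappa\to\infty$, the supremum over all systems and weights with $\kappa(G)\le\kappa$ is*
$$
\sup\vartheta=\pi-\frac{2\pi^2+o(1)}{\log\kappa}.
$$
*The same formula holds if the old gradients must be pairwise orthogonal and equally weighted, and there is just one new gradient, shorter than the longest old one.*

Thus one task is asymptotically as powerful as any number of tasks. Clipping its gradient to the largest existing norm does not help.

**Remark.** Giving the new tasks weights $w'$ adds the orthogonal vector $\tilde Hw'$ to $\tilde Gw$. This changes the angle by at most $\arctan(\|w'\|/\|w\|)$. The examples in (b) allow arbitrarily large $T$, so the near-reversal persists with equal weights on all $T+1$ tasks.

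All proofs are given in the appendices.

## 6. Synthetic Example

Consider three tasks with no conflicting pair:
$$
g_1=(1,0,0),\qquad g_2=(0,\kappa,0),\qquad g_3=(\lambda,\lambda\sqrt\kappa,\varepsilon).
$$
We treat the third as new, and let $\varepsilon\to0$ and then $\lambda\to\infty$. By Lemma 1, $\hat G^\top\tilde G\to yz^\top$, where $y$ and $z$ are the unit vectors along $(\sqrt\kappa,-1)$ and $(1,-\sqrt\kappa)$. With $\tau=2\sqrt\kappa/(1+\kappa)$ and equal old weights, we get $D\to4-2\tau$ and $\cos\vartheta\to-(1-\tau)/2$.

| $\kappa$ | Displacement | Bound of Theorem 2 | Deflection |
|---|---|---|---|
| 1 | 2.00 | 2.00 | 90° |
| 4 | 2.40 | 2.56 | 96° |
| 16 | 3.06 | 3.12 | 105° |
| 100 | 3.60 | 3.87 | 114° |

The displacement bound is therefore nearly attained by three tasks at moderate condition numbers. The deflection tends to $120^\circ$, the value in Theorem 3(a).

## 7. Discussion

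Our results concern the direction of a single step in the worst case. They do not say how often such systems occur in training, and the omitted factor $\sigma_{\min}$ can be small in the extremal examples. Near-complete reversal also requires a very large condition number.

Normalizing the gradients before alignment removes all dependence on loss scales. Theorems 2 and 3(a) then bound the effect of new tasks on the normalized system, but descent of the prescribed weighted loss is no longer guaranteed. The exact additive term in Theorem 2 remains open for $\kappa>1$.

## 8. Conclusion

Equal lengths do not remove dominance from a gradient system, because a task can still rotate the aligned gradients of the others. For Aligned-MTL, the worst-case displacement per new task is $\frac4{\pi^2}\log\kappa+O(1)$, and one task can almost reverse the update. Among the rules of Sec. 4, a different choice can improve the displacement only by a constant factor.

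## A. The Cascade

**Synopsis.** Weights supported on two tasks force $u_j$ to nearly vanish in its first $j$ coordinates. Orthogonality then leaves only one position for it.

**Proof of Theorem 1.** Write $g_i=q^{6i}n_i$, so that $\|n_i\|\le1$ for $0\le i\le T$. For $i<j$, give task $i$ weight $t=q^{3(j-i)}$, task $j$ weight $1$, and the rest weight zero. Admissibility yields $\langle n_i+tn_j,\,tu_i+u_j\rangle\ge0$. Hence $\langle n_i,u_j\rangle\ge-3q^{3(j-i)}$. Weighting task $j$ alone gives $\langle n_j,u_j\rangle\ge0$.

Fix $j\ge1$, and put $u_{j,l}=\langle u_j,e_l\rangle$ and $a_l=q^{l-j}u_{j,l}$. The inequalities become
$$
\sum_la_l\le3q^{2j},\qquad a_i\ge-3q^{2(j-i)}\ \ (1\le i<j),\qquad a_j\ge0 .
$$
Since $3\sum_{r\ge1}q^{2r}\le4q^2$ and $\sum_{l>j+1}|a_l|\le2q^2$, we obtain
$$
\sum_{i\le j}\max(a_i,0)+q\,u_{j,j+1}\le6q^2 .
$$
Thus $u_{j,j+1}\le6q$. Also $|a_i|\le2q$ for $i\le j$, that is, $|u_{j,i}|\le2q^{j-i+1}$. In particular, $0\le u_{j,j}\le2q$.

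The matrix $U=[u_0,\dots,u_T]$ is orthogonal. For $1\le p\le T$, split it after its first $p$ rows and first $p$ columns. The upper right block has squared Frobenius norm at most
$$
\sum_{r\ge0}(r+1)\,4q^{2r+2}\le5q^2 .
$$
The lower left block has the same squared norm, since both equal $p$ minus that of the upper left block.

Using $p=j$, and also $p=j+1$ when $j<T$, we get $u_{j,j+1}^2\ge1-10q^2\ge0.9$. As $u_{j,j+1}\le0.6$, this entry is at most $-(1-10q^2)$. Therefore $\|u_j+e_{j+1}\|^2\le20q^2$.

The other $T$ entries of row $j+1$ have squared sum at most $10q^2$. Hence
$$
\Big\langle e_{j+1},\sum_iu_i\Big\rangle\le-0.9+\sqrt{10T}\,q ,
$$
which is negative for $q\le1/(4\sqrt T)$. ∎

## B. Displacement

**Synopsis.** We reduce the displacement to the trace in (1) and write that trace as an integral over pairs of scales. Each unit of logarithmic scale within the spectrum contributes at most $2k/\pi^2$.

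**Lemma 1.** *Let $K=\hat G^\top\tilde G$, so that $D=2\operatorname{tr}(I-K)$ and $\cos\vartheta=w^\top Kw/\|w\|^2$.*

*(a) We have $\|K\|\le1$ and $\operatorname{spec}K\subset[0,1]$. For rational $f$ with no poles on $\operatorname{spec}K$,*
$$
\|f(K)\|\le\sqrt{\kappa(G)}\,\max_{\operatorname{spec}K}|f| .
$$

*(b) If $G=\binom P0$ with $P\succ0$ and $H=\binom V{\varepsilon I_k}$, then $K\to(P^2+VV^\top)^{-1/2}P$ as $\varepsilon\to0$.*

*(c) If $H$ is replaced with $\lambda H$ and $\lambda\to0$, then $\tilde G\to\hat G$.*

**Proof.** Put $P=(G^\top G)^{1/2}$, $X=[G,H]$ and $B=XX^\top$. The SVD gives $\tilde G=(B^\dagger)^{1/2}G$, where $B^\dagger$ is the pseudoinverse. Thus
$$
K=SP,\qquad S=\hat G^\top(B^\dagger)^{1/2}\hat G\succeq0. \tag{2}
$$
The matrix $K$ is a product of contractions, and $P^{1/2}KP^{-1/2}=P^{1/2}SP^{1/2}\succeq0$. This proves (a).

For (b), let $Q=(P^2+VV^\top)^{1/2}$. We have $X=B^{1/2}\operatorname{pol}(X)$ and $B^{1/2}\to Q\oplus0$. The upper left blocks give $P=QK+o(1)$.

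For (c), use $X=\operatorname{pol}(X)(X^\top X)^{1/2}$ and $(X^\top X)^{1/2}\to P\oplus0$. These give $G=\tilde GP+o(1)$. ∎

For $A\succ0$ and $V$ with $k$ independent columns, set
$$
\Lambda=\tfrac12\log A,\qquad W=A^{-1/4}V,\qquad E(x)=W^\top\operatorname{sech}(x-\Lambda)\,W .
$$
Equivalently, $E(x)=2e^xV^\top(A+e^{2x})^{-1}V\succ0$. For $c\in\mathbb R$ and $r>0$, let $e^{\beta_1},\dots,e^{\beta_k}$ be the eigenvalues of $E(c-\frac r2)^{-1}E(c+\frac r2)$. On this half-plane, define the measure
$$
d\nu=\frac2{\pi^2}\,\frac{dc\,dr}{\sinh^2r}.
$$

**Lemma 2 (Trace identity).** *As $\lambda\to\infty$, the quantity $\operatorname{tr}\big(I-(A+\lambda^2VV^\top)^{-1/2}A^{1/2}\big)$ increases to*
$$
\Phi(A,V)=\frac k2+\sum_{l=1}^k\int(\cosh r-\cosh\beta_l)\,d\nu . \tag{3}
$$
*Moreover, $|\beta_l|\le r$.*

**Proof.** The last claim follows from $e^{-r}E(x)\preceq E(x+r)\preceq e^rE(x)$.

Let $R_t=(A+t^2)^{-1}$. By the formula $M^{-1/2}=\frac2\pi\int_0^\infty(M+t^2)^{-1}dt$ and the Woodbury identity, the trace equals
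$$
\frac2\pi\int_0^\infty\operatorname{tr}\big[(\lambda^{-2}I+V^\top R_tV)^{-1}\,V^\top R_tA^{1/2}R_tV\big]\,dt .
$$
The integrand is nonnegative and increases with $\lambda$. Monotone convergence and the substitution $t=e^x$ give the limit
$$
\Phi=\frac1\pi\int_{\mathbb R}\operatorname{tr}\big[E(x)^{-1}W^\top\operatorname{sech}^2(x-\Lambda)W\big]\,dx .
$$

Next, we use the scalar identity
$$
\frac{2\cosh r\operatorname{sech}x-\operatorname{sech}(x+r)-\operatorname{sech}(x-r)}{\sinh^2r}=\frac{2\cosh r}{\cosh x\,(\cosh^2x+\sinh^2r)} .
$$
The right side is positive, and its integral over $r>0$ is $\pi\operatorname{sech}^2x$. Put $f_\pm(x)=\operatorname{tr}[E(x)^{-1}E(x\pm r)]$. Tonelli's theorem gives
$$
\Phi=\frac1{\pi^2}\int_0^\infty\frac{dr}{\sinh^2r}\int_{\mathbb R}\big(2k\cosh r-f_+(x)-f_-(x)\big)\,dx .
$$

Since $f_-(x)\to ke^{\pm r}$ as $x\to\pm\infty$,
$$
\lim_{N\to\infty}\int_{-N}^N\big(f_-(x+r)-f_-(x)\big)\,dx=2kr\sinh r .
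$$
Also, $f_+(x)+f_-(x+r)=2\sum_l\cosh\beta_l$ at $c=x+r/2$. The inner integral is therefore
$$
2kr\sinh r+2\sum_l\int_{\mathbb R}(\cosh r-\cosh\beta_l)\,dc .
$$
Now (3) follows from $\int_0^\infty r/\sinh r\,dr=\pi^2/4$. ∎

**Proof of (1).** Write $B-A=VV^\top$. Rescale so that $\operatorname{spec}\Lambda\subset[0,L]$, where $L=\frac12\log\kappa(A)$. For fixed $r$, the function
$$
b(c)=\log\frac{\cosh(c-r/2)}{\cosh(c+r/2)}=-\int_{c-r/2}^{c+r/2}\tanh s\,ds
$$
is odd and decreasing. Comparing the two values of $\operatorname{sech}$ at each eigenvalue of $\Lambda$ gives
$$
e^{b(c)}E(c-\tfrac r2)\preceq E(c+\tfrac r2)\preceq e^{b(c-L)}E(c-\tfrac r2).
$$
Hence $b(c)\le\beta_l\le b(c-L)$. It follows that $\cosh\beta_l$ is at least $\cosh b(c)$ for $c<0$, at least $\cosh b(c-L)$ for $c>L$, and at least $1$ in between.

The addition formulas give
$$
\cosh r-\cosh b(c)=\tfrac12\sinh r\,\big(\tanh(c+\tfrac r2)-\tanh(c-\tfrac r2)\big).
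$$
This is even in $c$, and its integral over $c$ is $r\sinh r$. Together with $\int_0^\infty(1+\cosh r)^{-1}dr=1$, this yields
$$
\int_{\pm c>0}(\cosh r-\cosh b(c))\,d\nu=\frac14,\qquad \int_{0\le c\le L}(\cosh r-1)\,d\nu=\frac{2L}{\pi^2}. \tag{4}
$$
By (3), $\Phi\le k(\frac12+\frac14+\frac14+\frac{2L}{\pi^2})$, which proves (1). ∎

**Proof of Theorem 2.** *Upper bound.* Rescale all gradients so that $\sigma_{\min}(G)=1$. Let $\Pi=\hat G\hat G^\top$ and
$$
A=GG^\top+I-\Pi,\qquad B_1=A+HH^\top .
$$
Then $\kappa(A)=\kappa(G)^2$, $B_1\succeq I$, and $B_1\succeq B$ in the notation of (2).

Operator monotonicity gives $(B+\varepsilon)^{-1/2}\succeq(B_1+\varepsilon)^{-1/2}$. The range of $\hat G$ lies in that of $B$, so letting $\varepsilon\to0$ yields $S\succeq\hat G^\top B_1^{-1/2}\hat G$. Since $A^{1/2}=\hat GP\hat G^\top+I-\Pi$,
$$
\operatorname{tr}(B_1^{-1/2}A^{1/2})\le\operatorname{tr}(SP)+m-T .
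$$
Thus $D\le2\operatorname{tr}(I-B_1^{-1/2}A^{1/2})$, and (1) applies.

*Lower bound.* By taking direct sums, it suffices to treat $k=1$. Let $L=\log\kappa$ and $V=\mathbf 1/\sqrt T$. Let $A$ be diagonal, with the Chebyshev nodes of $[1,\kappa^2]$ as entries:
$$
A_{jj}=\frac{\kappa^2+1}2+\frac{\kappa^2-1}2\cos\frac{(2j-1)\pi}{2T}.
$$
As $T\to\infty$, convergence of Riemann sums gives
$$
E(x)\to\frac{2e^x}{\sqrt{(1+e^{2x})(\kappa^2+e^{2x})}}=\sqrt{\kappa^{-1}\operatorname{sech}x\operatorname{sech}(x-L)} .
$$
So $\beta_1\to\beta=\frac12(b(c)+b(c-L))$. By Fatou's lemma,
$$
\liminf_{T\to\infty}\Phi\ge\frac12+\int(\cosh r-\cosh\beta)\,d\nu .
$$
Convexity of $\cosh$, the bound $|b|\le r$, and (4) show that the regions $c<0$ and $c>L$ each contribute at least $1/8$.

For the middle region, put $\delta(c)=r+b(c)$, which lies in $[0,r]$ for $c\ge0$. Then $\beta=\frac12(\delta(c)-\delta(L-c))$, so $|\beta|\le r/2$. Convexity and $\cosh\frac r2-1\le\frac14(\cosh r-1)$ give
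$$
\cosh\beta-1\le\frac{\delta(c)+\delta(L-c)}{4r}\,(\cosh r-1).
$$
Moreover,
$$
\int_0^\infty\delta(c)\,dc=\int_{-r/2}^{r/2}\log(2\cosh s)\,ds\le r\Big(\log2+\frac r4\Big).
$$
The middle region thus contributes at least
$$
\frac{2L}{\pi^2}-\frac1{\pi^2}\int_0^\infty\frac{\log2+r/4}{1+\cosh r}\,dr=\frac{2L}{\pi^2}-\frac{3\log2}{2\pi^2}>\frac{2L}{\pi^2}-\frac18 .
$$
Therefore $\Phi>\frac58+\frac{2L}{\pi^2}$ for large $T$. Apply Lemma 1(b) to $P=A^{1/2}$ and $\lambda V$, with $\lambda$ large and $\varepsilon$ small, to obtain the required system. ∎

This example shows that $1/\pi^2$ is optimal in (1). The constant $1$ is optimal already for scalars, as $B\to\infty$.

**Proof of Corollary 1.** The case $k\ge T$ is trivial. Otherwise, multiply $G$ and $G'$ on the right by a common orthogonal matrix so that their first $T-k$ columns coincide. This common block $G_0$ has $\kappa(G_0)\le\kappa(G)$. Compare the first $T-k$ columns of each polar factor with $\operatorname{pol}(G_0)$. By Theorem 2 and the triangle inequality, they contribute at most $4k(2+\frac4{\pi^2}\log\kappa(G))$. The remaining columns contribute at most $4k$. ∎

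## C. Deflection

**Synopsis.** A Blaschke product that is small on the spectrum of $K$ keeps $w^\top Kw$ away from $-1$. One explicit family of matrices matches both resulting bounds.

**Lemma 3.** *Let $K$ satisfy the conclusions of Lemma 1(a), with $\|K\|<1$ and $\kappa(G)\le\kappa$. Let $\mu_1,\dots,\mu_n\in[0,1)$, and suppose that*
$$
\psi(z)=\prod_{j=1}^n\frac{\mu_j-z}{1-\mu_jz}
$$
*satisfies $|\psi|\le\varepsilon\le\frac12$ on $\operatorname{spec}K$. If $0<\theta<\pi$ and*
$$
\theta+2\sum_j\arctan\Big(\frac{1-\mu_j}{1+\mu_j}\tan\frac\theta2\Big)\le\pi, \tag{5}
$$
*then $w^\top Kw\ge-\cos\theta-8\varepsilon\sqrt\kappa$ for every unit vector $w$.*

**Proof.** Let $\Theta(z)=-z\psi(z)$. The solutions $\zeta$ of $\Theta(\zeta)=-1$ lie on the unit circle. They are simple, because
$$
\frac1{a_\zeta}:=\frac{\zeta\Theta'(\zeta)}{\Theta(\zeta)}=1+\sum_j\frac{1-\mu_j^2}{|\zeta-\mu_j|^2}>0 .
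$$
The continuous argument of $\Theta(-e^{i\phi})$ is the left side of (5) with $\phi$ in place of $\theta$. It lies in $(-\pi,\pi)$ for $|\phi|<\theta$. Hence every solution satisfies $\operatorname{Re}\zeta+\cos\theta\ge0$.

Define
$$
\begin{aligned}
F(z)&=z+\cos\theta+\frac{(z^2+2z\cos\theta+1)\,\psi(z)}{1-z\psi(z)}\\
&=\frac{z-z^{-1}}2+\Big(\frac{z+z^{-1}}2+\cos\theta\Big)\frac{1-\Theta(z)}{1+\Theta(z)} .
\end{aligned}
$$
The first form shows that $F$ is holomorphic in the open disc. The second shows that it is purely imaginary on the circle away from the points $\zeta$. At those points it has the same principal parts as
$$
\sum_\zeta a_\zeta\,(\operatorname{Re}\zeta+\cos\theta)\,\frac{\zeta+z}{\zeta-z}.
$$
The difference between $F$ and this sum is holomorphic on the closed disc, with zero real part on the circle. It is therefore an imaginary constant.

The Hermitian part of $(\zeta+K)(\zeta-K)^{-1}$ is $(\zeta-K)^{-*}(I-K^\top K)(\zeta-K)^{-1}\succeq0$. Thus $\operatorname{Re}w^\top F(K)w\ge0$. On $\operatorname{spec}K$, the last term in the first form of $F$ has modulus at most $4\varepsilon/(1-\varepsilon)\le8\varepsilon$. Evaluated at $K$, it has norm at most $8\varepsilon\sqrt\kappa$. ∎

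**Proof of Theorem 3.** For both upper bounds, we apply Lemma 3 to $\rho K$ with $0<\rho<1$ and then let $\rho\to1$.

*Upper bound in (a).* Take $\mu_1,\dots,\mu_T$ to be the eigenvalues of $\rho K$, so that $\varepsilon=0$. The left side of (5) is at most $(T+1)\theta$, so $\theta=\pi/(T+1)$ is allowed.

*Upper bound in (b).* For $0<h\le1$, take $\mu_j=\tanh^2((j-\frac12)h)$. The addition formula gives
$$
|\psi(\tanh^2t)|=\prod_{j=1-n}^n\big|\tanh\big(t-(j-\tfrac12)h\big)\big| .
$$
In the full grid, the $l$-th node on either side of $t$ is within distance $lh$ of it. As $n\to\infty$, the product therefore decreases to at most
$$
\prod_{l\ge1}\tanh^2(lh)\le\exp\Big(-\frac2h\int_h^\infty\log\coth s\,ds\Big)\le\Big(\frac{2e}h\Big)^2e^{-\pi^2/(4h)} .
$$
Here we used $\int_0^\infty\log\coth s\,ds=\pi^2/8$ and $\coth s\le2/s$ for $0<s\le1$. The spectrum of $\rho K$ is a finite subset of $[0,1)$. So for large $n$ we may take $\varepsilon=30h^{-2}e^{-\pi^2/(4h)}$.

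Furthermore,
$$
\sum_j\frac{1-\mu_j}{1+\mu_j}=\sum_j\operatorname{sech}((2j-1)h)\le1+\frac\pi{4h}.
$$
Since $\arctan s\le s$, condition (5) holds when $\tan\frac\theta2=\frac{2\pi h}{\pi+8h}$.

Let $L=\log\kappa$ be large, and choose $h=\pi^2/(2L+20\log L)$. Then $\theta=(2\pi^2+o(1))/L$ and $8\varepsilon\sqrt\kappa=O(L^{-3})=o(\theta^2)$. Lemma 3 gives $\pi-\vartheta\ge(2\pi^2-o(1))/L$, uniformly over all systems and weights.

*The extremal family.* For $h,\gamma>0$ and $1\le i,j\le n$, put
$$
s_i=e^{ih},\qquad\Sigma=\operatorname{diag}(s),\qquad C_{ij}=\gamma\operatorname{sech}\frac{(i-j)h}2 .
$$
If $\|C\|<1$, the matrices $P=\Sigma^{1/2}(I-C)\Sigma^{1/2}$ and $Q=\Sigma^{1/2}(I+C)\Sigma^{1/2}$ are positive definite. The entries of $\Sigma^{1/2}C\Sigma^{1/2}$ are $2\gamma s_is_j/(s_i+s_j)$. Hence
$$
Q^2-P^2=vv^\top,\qquad v=2\sqrt\gamma\,s .
$$
By Lemma 1(b), one new task makes $K$ arbitrarily close to
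$$
K_0=Q^{-1}P=(I+Z)^{-1}(I-Z),\qquad Z_{ij}=\frac{2\gamma s_j}{s_i+s_j}.
$$
Below, $J$ is the upper shift matrix, and $N=J(I-J)^{-1}$ is the matrix with ones strictly above the diagonal.

*Sharpness in (a).* Take $n=T$. For fixed $\gamma<1$ and $h\to\infty$, we have $C\to\gamma I$ and $Z\to\gamma(I+2N)$. Letting $\gamma\to1$ gives $K_0\to-J$. The positive weights $w_i=\sin\frac{\pi i}{T+1}$ satisfy $w^\top Jw=\|w\|^2\cos\frac\pi{T+1}$, as required.

*Sharpness in (b).* Fix a small $h$ and set $\gamma=h/(2\pi+2h)$. The row sums of $C$ are at most $\gamma(1+2\pi/h)=1-\gamma$. Therefore $\kappa(P)\le(2/\gamma)e^{nh}$. This is at most $\kappa$ for $n=\lfloor(L-\log(2/\gamma))/h\rfloor$.

Let $u_j=\cos\frac{\pi(j-1/2)}n$. Then
$$
\sum_ju_j=0,\qquad(Nu)_i=-\frac{\sin(\pi i/n)}{2\sin(\pi/2n)} .
$$
The entries of $Z-2\gamma N$ are bounded in modulus by $2\gamma e^{-h|i-j|}$, so its norm is bounded independently of $n$. Consequently,
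$$
\frac{\|Zu\|}{\|u\|}=\frac{2\gamma n}\pi+O_h(1).
$$
Also $u^\top Zu=0$, because $Z+Z^\top=2\gamma\mathbf 1\mathbf 1^\top$.

For $x=u+Zu$, we have $K_0x=u-Zu$. These two vectors have equal length, and as $L\to\infty$,
$$
\pi-\angle(x,K_0x)=2\arctan\frac{\|u\|}{\|Zu\|}=\frac{2\pi^2+2\pi h+o(1)}L .
$$
Since $h$ is arbitrarily small, this matches the upper bound.

It remains to impose the restrictions in (b). First, $\|v\|^2\le4\gamma s_n^2/(1-e^{-2h})$, and the coefficient of $s_n^2$ tends to $1/\pi$ as $h\to0$. Meanwhile $\|P\|\ge P_{nn}=(1-\gamma)s_n$. So $\|v\|<\|P\|$ for small $h$.

Next, pass to an orthonormal eigenbasis of $P$, with signs chosen so that $x\ge0$. Approximate $x/\|x\|$ as closely as needed by $x'=(\sqrt{T_i/T})_i$, where the $T_i$ are positive integers with sum $T$. Let $P'$ be the diagonal matrix that repeats the $i$-th eigenvalue of $P$ exactly $T_i$ times. Let $Y$ be the isometry that sends $e_i$ to the normalized indicator of the $i$-th group, and put $v'=Yv$.

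Then $P'Y=YP$ and $(P'^2+v'v'^\top)Y=YQ^2$, so
$$
(P'^2+v'v'^\top)^{-1/2}P'\,Y=YK_0,\qquad Yx'=\mathbf 1/\sqrt T .
$$
Moreover, $\kappa(P')=\kappa(P)$ and $\|v'\|<\|P'\|$. Applying Lemma 1(b) to $P'$ and $v'$ gives the required deflection with orthogonal, equally weighted old gradients and a single new gradient shorter than the longest old one. ∎
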